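# A Sharp Growth Threshold for Deep Neural Network Approximation of High-Dimensional Parabolic Integro-Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how fast the coefficients of a linear parabolic integro-differential equation may grow with the dimension $d$ before neural networks suffer from the curse of dimensionality. We consider identity diffusion, an arbitrary finite Lévy measure, bounded Lipschitz data, and coefficients that are Lipschitz in space and Hölder in time, with all constants polynomial in $d$. Let $\alpha\ge0$ and $\beta\ge1$ bound the linear growth rates of the drift and the jump coefficient, and let $\lambda\ge1$ bound the jump intensity. Networks that may evaluate the coefficients approximate all such solutions in weighted $L^2$ at polynomial size if and only if
$$\alpha+\beta\min\{\beta,\sqrt\lambda\}=O(\log d).$$
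Sufficiency is proved for Baranek's Euler–Monte Carlo network. Necessity holds for ReLU and tanh networks of any depth with arbitrary real weights, and uses no complexity-theoretic hypothesis.

## 1 Introduction

Fix $T>0$ and put $\mathcal Z=\mathbb R^d\setminus\{0\}$. We study the partial integro-differential equation (PIDE)
$$
\begin{cases}
-\partial_tu=\frac12\Delta u+a\cdot\nabla u+b+\displaystyle\int_{\mathcal Z}\big[u(t,x+c)-u(t,x)-c\cdot\nabla u\big]\,\nu(\mathrm dz),\\
u(T,x)=g(x),
\end{cases}\tag{1}
$$
on $[0,T]\times\mathbb R^d$. Here $a$ and $b$ depend on $(t,x)$, $c=c(t,x,z)$, and $\nu$ is a finite measure.

Baranek [4, Theorem 3.14] approximates $u$ by a recurrent tanh network, obtained by freezing the samples of an Euler–Monte Carlo estimator. At accuracy $\varepsilon$, the number of stored parameters is polynomial in $d$ and $\varepsilon^{-1}$. The theorem requires several logarithmic bounds. In particular, the squared Lipschitz constants of $a$ and $c$, the linear-growth constant of $a$, and the jump intensity must be $O(\log d)$. It is remarked in [4], without proof, that the size may become exponential when such bounds are dropped. Our aim is to find out which of them are needed.

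The Lipschitz constants can be any polynomial in $d$. What matters is how fast the underlying process can escape to infinity. Suppose that $a$ grows at most like $\alpha\|x\|$, that $c$ grows at most like $\beta\|x\|$ in $L^2(\nu)$, and that $\nu(\mathcal Z)\le\lambda$, where $\beta,\lambda\ge1$. The relevant rate is
$$
\chi=\begin{cases}\alpha+\beta^2/2,&\beta^2\le4\lambda,\\ \alpha+\beta\sqrt\lambda+\lambda\log\big(\beta/\sqrt\lambda-1\big),&\beta^2>4\lambda.\end{cases}\tag{2}
$$
Under the assumptions of Section 2, with polynomially bounded constants, we prove the following.

- If $\chi=O(\log d)$, the network of [4] has polynomial size.
- Otherwise, some equations in the class need superpolynomial size at a fixed accuracy. This holds for all computational graphs built from arithmetic, exponentials, comparisons and coefficient evaluations.
- Suppose that the coefficients are $\frac12$-Hölder in time and $\log d\ll\chi\le(d-2)/(3T)$. At a small fixed accuracy, the network of [4] needs at most $e^{(2+o(1))\chi T}$ parameters. On an explicit family it can be written with that many bits, and no encoding of this family has a smaller exponent.

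The lower bound comes from the compensator $\int c\,\mathrm d\nu$. For one fixed, simple $c$, this drift can carry any even Boolean function of $n$ variables at relative amplitude of order $2^{-n/2}$. The dynamics magnify it by $e^{\chi T}$, so that the function can be read from $u$. The Lévy measures used have many atoms. This is allowed in [4], and below the threshold all such measures can be compressed.

Polynomial upper bounds with dimension-independent Lipschitz constants for the dynamics are due to Jentzen, Salimova and Welti [10] for diffusions, and to Gonon and Schwab [9] for PIDEs. The latter also sample the compensator. Known lower bounds treat restricted depth [8], smoothness and Barron classes [12, 14, 15], or solution operators [13]. We are not aware of an earlier superpolynomial lower bound at unrestricted depth for linear PIDEs with explicit Lipschitz coefficients.

Several of our tools are borrowed. Joining two trajectories by a spring and removing it by a change of measure follows Fang and Giles [6]; see also Altschuler and Chewi [1]. Convex hulls of nearly orthogonal functions give entropy lower bounds in [14]. The use of the VC dimension to handle real weights follows Yarotsky [15].

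## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. Fix $\eta\in(0,\frac12]$. The letter $C$ denotes constants that depend only on $T$ and $\eta$. Let
$$d\ge2,\qquad\alpha\ge0,\qquad\beta,\lambda\ge1,\qquad D\ge\max\{d,\alpha,\beta,\lambda\}.$$
A *problem* consists of Borel functions $a,b,c,g$, a measure $\nu$, and a probability measure $\mu_f$ on $[0,T]\times\mathbb R^d$, called the weight. The class $\mathcal C_d(\alpha,\beta,\lambda;D)$ is defined by the following conditions.

**(R.1)** The quantities $\|a(t,0)\|$, $|b|$ and $|g|$ are at most $D$. The functions $a,b,g$ are $D$-Lipschitz in $x$. So is $c$, for all $z$ in a fixed set of full $\nu$-measure.

**(R.2)** Each of $\|a(t,x)-a(s,x)\|$, $|b(t,x)-b(s,x)|$ and $\|c(t,x,\cdot)-c(s,x,\cdot)\|_{L^2(\nu)}$ is at most $D(1+\|x\|)|t-s|^\eta$.

**(L.1)** $x\cdot a(t,x)\le\|x\|(D+\alpha\|x\|)$.

**(L.2)** $\|c(t,x,\cdot)\|_{L^2(\nu)}\le D+\beta\|x\|$ and $0<\bar\lambda:=\nu(\mathcal Z)\le\lambda$.

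**(W.1)** $\int\|x\|\,\mathrm d\mu_f\le D$.

The problems of [4] belong to such classes, with $D$ polynomial in $d$ and $\chi=O(\log d)$.

Let $W$ be a Wiener process and $\mu$ an independent Poisson random measure with intensity $\mathrm ds\,\nu(\mathrm dz)$. Write $\tilde\mu$ for its compensated version. The equation
$$\mathrm dX_s=a(s,X_s)\,\mathrm ds+\mathrm dW_s+\int_{\mathcal Z}c(s,X_{s-},z)\,\tilde\mu(\mathrm ds,\mathrm dz),\qquad X_t=x,$$
has a unique strong solution [3, Section 6.2]. By the solution of (1) we mean its Feynman–Kac representation
$$u(t,x)=\mathbb E\,\mathcal H,\qquad\mathcal H=g(X_T)+\int_t^Tb(s,X_s)\,\mathrm ds.$$
We write $I(t,x)=\int c(t,x,z)\,\nu(\mathrm dz)$ for the compensator.

Put $\kappa=\max\{2,\beta/\sqrt\lambda\}$ and $\ell=\beta^2/\kappa^2=\min\{\beta^2/4,\lambda\}$. We rewrite (2), and define $\chi_p$ for $p\in(0,1]$, by
$$\chi=\alpha+\ell\big(\kappa+\log(\kappa-1)\big),\qquad\chi_p=\alpha+\ell\Big(\kappa+\frac{(\kappa-1)^p-1}{p}\Big).$$
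The number $\chi$ is within a factor two of $\alpha+\beta\min\{\beta,\sqrt\lambda\}$. The inequality $e^{py}-1-py\le p^2e^y$, applied to $y=\log(\kappa-1)\ge0$, gives
$$\chi_p\le(1+p)\chi.\tag{3}$$

**The network of [4].** Choose positive integers $N,M,M_z$ and put $h=T/N$. For each of $M$ branches and $N$ cells, sample a standard Gaussian vector $G_k$ and a Poisson$(\bar\lambda h)$ number of marks with law $\nu/\bar\lambda$. Give each mark a uniform timestamp in $[0,h]$. Sample also one common set $\mathbf z=(z^1,\dots,z^{M_z})$ from $\nu/\bar\lambda$. All samples are independent. Put
$$\widehat I(t,x)=\frac{\bar\lambda}{M_z}\sum_{j=1}^{M_z}c(t,x,z^j).$$

For an input $(t,x)$, let $t=\tau_0<\dots<\tau_K=T$ consist of $t$ and the multiples of $h$ in $(t,T]$, and put $h_k=\tau_{k+1}-\tau_k$. Let $Z_{k,j}$ be the marks of cell $k$ with timestamp at most $h_k$. A branch starts at $Y_0=x$ and computes
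$$Y_{k+1}=Y_k+\sigma\big(h_ka(\tau_k,Y_k)+\sqrt{h_k}\,G_k\big)+\sum_jc(\tau_k,Y_k,Z_{k,j})-h_k\widehat I(\tau_k,Y_k),\tag{4}$$
where $\sigma$ is the coordinatewise tanh. Its output is
$$\mathcal G=g(Y_K)+\sum_{k<K}h_kb(\tau_k,Y_k).$$
The network $\Phi(t,x)$ is the average of the $M$ outputs. It is jointly measurable in the samples and the input. If the branches contain $J$ marks in total, the number of stored parameters is
$$P=(d+1)(MN+J)+dM_z+M.\tag{5}$$

**Computational graphs.** A *graph* is a finite directed acyclic graph with real-valued nodes and one output. Its sources are coordinates of $x$, real constants, or Borel functions of $t$. Every other node is obtained from earlier nodes by one of the following:

- an arithmetic operation, with $y/0:=0$;
- the function $\exp$ or $\mathbf 1_{(0,\infty)}$;
- one coordinate of $a$, $b$, $c$ or $g$.

The *size* is the number of nodes. The wiring and the sources may depend on the whole problem in any way.

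A ReLU or tanh network of any depth is a graph of size at most proportional to its number of nonzero weights. The network (4) is a graph of size at most $CP^2$, also after its parameters have been trained.

We use two published facts.

1. Suppose that a binary function of an input and $k$ real parameters is computed by $m$ arithmetic operations, exponentials and comparisons. Then the class obtained by varying the parameters has VC dimension $O(k^2m^2)$. See [11] and [2, Theorem 8.14].
2. A Poisson variable with mean $m$ has median at least $m-\log2$. See [5].

Section 3 proves the upper bound, then the lower bound, and ends with the main theorem. Section 4 discusses three regimes of the parameters.

## 3 Approximation algorithm and its limits

### 3.1 Growth and weak consistency of trajectories

Throughout Sections 3.1 and 3.2, we fix a problem in $\mathcal C_d(\alpha,\beta,\lambda;D)$. Define
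$$q_R(t,x)=\mathbb P\Big(\sup_{t\le s\le T}\|X_s\|>R\Big).$$

**Lemma 3.1.** *For $p\in(0,1]$ and $R>0$,*
$$q_R(t,x)\le\Big(\frac{e^{(\chi_p+2)T}(D+\|x\|)}{R}\Big)^p.$$

**Proof.** Define $\Psi$ on $[0,\infty)$ by
$$\Psi(s^2)=\frac{s^2}2\quad(0\le s\le2),\qquad\Psi(s^2)=s+\frac{(s-1)^p-1}p\quad(s\ge2).$$
Its derivative at $s^2$ is $\frac12$ for $s\le2$, and $(1+(s-1)^{p-1})/(2s)$ for $s\ge2$. Hence $\Psi$ is increasing, concave and $\frac12$-Lipschitz.

Let $\hat e$ be a unit vector, $y$ any vector, and $j=\|\hat e+y\|$. Then
$$\|\hat e+y\|^p-1-p\,\hat e\cdot y=\frac p2\|y\|^2+\Big[j^p-1-\frac p2(j^2-1)\Big]\le p\,\Psi(\|y\|^2).\tag{6}$$
Indeed, the bracket is nonpositive, which settles the case $\|y\|\le2$. It also decreases for $j\ge1$, so for $\|y\|\ge2$ we may replace $j$ by $\|y\|-1$.

Put $\rho=(D^2+\|x\|^2)^{1/2}$ and $V(x)=\rho^p$. By $d\le D^2$ and (L.1),
$$\tfrac12\Delta V\le\tfrac p2V,\qquad a\cdot\nabla V\le p\big(\alpha+\tfrac12\big)V.$$
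Apply (6) in $\mathbb R^{d+1}$ with $\hat e=(D,x)/\rho$ and $y=(0,c)/\rho$. By (L.2) and Cauchy–Schwarz, $\int\|y\|^2\,\mathrm d\nu\le1+\beta^2$. Add an atom of mass $\lambda-\bar\lambda$ at $y=0$ and use Jensen's inequality. This gives
$$\int\big[V(x+c)-V(x)-c\cdot\nabla V\big]\,\mathrm d\nu\le pV\lambda\,\Psi\Big(\frac{1+\beta^2}\lambda\Big)\le pV\big(\chi_p-\alpha+\tfrac12\big).$$

By Itô's formula, $e^{-p(\chi_p+2)(s-t)}V(X_s)$ is a nonnegative local supermartingale, and hence a supermartingale. Its maximal inequality proves the claim. ∎

The next estimate contains no exponential of a Lipschitz constant.

**Lemma 3.2.** *If $R\ge1$ and $7hD^6R^2\le1$, then for every $(t,x)$,*
$$\mathbb E|u(t,x)-\Phi(t,x)|^2\le CD^2\Big(q_R(t,x)+\frac1M\Big)+CD^{10}R^2\Big(h^{2\eta}+\frac1{M_z}\Big).$$

**Proof.** Put $\varrho^2=D^5R^2(h^{2\eta}+M_z^{-1})$. Without changing its law, we realize one branch with
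$$\sqrt{h_k}\,G_k=\Delta W_k:=W_{\tau_{k+1}}-W_{\tau_k}$$
and with the marks of $\mu$ in $(\tau_k,\tau_{k+1}]$. Write $X_k=X_{\tau_k}$. Let $\mathcal F_k$ be generated by $\mathbf z$ and the noises up to $\tau_k$.

*Step 1: the coupled trajectory.* Let $\widetilde Y$ start at $x$ and follow (4) with $\Delta W_k$ replaced by $\Delta W_k+h_kU_k$, where
$$E_k=X_k-\widetilde Y_k,\qquad U_k=7D^3E_k\mathbf 1_{\{k<\zeta\}},$$
$$\zeta=\min\{k\le K:\ \|X_k\|>R\ \text{ or }\ \|E_k\|>1\},\qquad\min\emptyset=\infty.$$
Denote its output by $\widetilde{\mathcal G}$. Put
$$\mathcal E=\widehat I-I,\qquad V_k=h_k\big(a(\tau_k,\widetilde Y_k)+U_k\big)+\Delta W_k.$$
For $k<K$, subtraction of the two updates gives, on $\{k<\zeta\}$,
$$E_{k+1}=(1-7D^3h_k)E_k+h_kA_k+\mathcal M_k+\mathcal B_k,$$
where
$$
\begin{aligned}
A_k&=a(\tau_k,X_k)-a(\tau_k,\widetilde Y_k)+\mathcal E(\tau_k,\widetilde Y_k)-\mathcal E(\tau_k,X_k),\\
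\mathcal M_k&=\int_{\tau_k}^{\tau_{k+1}}\!\!\int_{\mathcal Z}\big[c(s,X_{s-},z)-c(\tau_k,\widetilde Y_k,z)\big]\,\tilde\mu(\mathrm ds,\mathrm dz),\\
\mathcal B_k&=\int_{\tau_k}^{\tau_{k+1}}\big[a(s,X_s)-a(\tau_k,X_k)\big]\,\mathrm ds+h_k\mathcal E(\tau_k,X_k)+V_k-\sigma(V_k).
\end{aligned}
$$

*Step 2: one cell.* We work on $\{k<\zeta\}$. The vector $A_k$ is $\mathcal F_k$-measurable, and $\|A_k\|\le3D^2\|E_k\|$ by (R.1).

Both $\|a(s,y)\|$ and $\|c(s,y,\cdot)\|_{L^2(\nu)}$ are at most $D(1+\|y\|)$. Since $hD^2\le1$, the isometries and Grönwall's lemma on one cell give
$$\mathbb E\big[\|X_s-X_k\|^2\mid\mathcal F_k\big]\le CD^2R^2h,\qquad\tau_k\le s\le\tau_{k+1}.$$
By (R.1) and (R.2), it follows that
$$\mathbb E\big[\|a(s,X_s)-a(\tau_k,X_k)\|^2\mid\mathcal F_k\big]\le C\varrho^2.\tag{7}$$
The same bound holds for $b$, and for $c$ in the $L^2(\nu)$ norm. Consequently $\mathcal M_k$ is conditionally centered and satisfies
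$$\mathbb E\big[\|\mathcal M_k\|^2\mid\mathcal F_k\big]\le2D^3h_k\|E_k\|^2+Ch_k\varrho^2.$$

The exact state $X_k$ is independent of $\mathbf z$. Therefore
$$\mathbb E\big[\|\mathcal E(\tau_k,X_k)\|^2\mathbf 1_{\{\|X_k\|\le R\}}\big]\le\frac{\lambda D^2(1+R)^2}{M_z}\le C\varrho^2.$$
For the activation, we use $|\tanh y-y|\le|y|^3/3$ and $\|a(\tau_k,\widetilde Y_k)+U_k\|\le10D^3R$. They give
$$\mathbb E\big[\|V_k-\sigma(V_k)\|^2\mid\mathcal F_k\big]\le C\big(h_k^6D^{18}R^6+h_k^3d^3\big)\le CD^3h_k^3.$$
Together with (7), these estimates yield $\mathbb E[\|\mathcal B_k\|^2\mathbf 1_{\{k<\zeta\}}]\le Ch_k^2\varrho^2$.

*Step 3: summation.* We have
$$\|(1-7D^3h_k)E_k+h_kA_k\|^2\le(1-4D^3h_k)\|E_k\|^2.$$
Separate $\mathcal B_k$ by the inequality $\|y+y'\|^2\le(1+h_k)\|y\|^2+(1+h_k^{-1})\|y'\|^2$. Since $\mathcal M_k$ is conditionally centered, we obtain
$$\mathbb E\big[\|E_{k+1}\|^2\mathbf 1_{\{k<\zeta\}}\big]\le(1-D^3h_k)\,\mathbb E\big[\|E_k\|^2\mathbf 1_{\{k<\zeta\}}\big]+Ch_k\varrho^2.\tag{8}$$
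Summing over $k<K$ and using $E_0=0$ gives
$$\mathbb E\|E_{\zeta\wedge K}\|^2+D^3\,\mathbb E\sum_{k<\zeta\wedge K}h_k\|E_k\|^2\le C\varrho^2.\tag{9}$$

In particular, $\mathbb P(\zeta\le K)\le q_R+C\varrho^2$. On $\{\zeta\le K\}$ we use $|\mathcal H|,|\widetilde{\mathcal G}|\le(1+T)D$. On its complement we use (R.1), (9), and (7) for $b$. Hence
$$\mathbb E|\mathcal H-\widetilde{\mathcal G}|^2\le CD^2(q_R+\varrho^2).\tag{10}$$

*Step 4: removal of the shift.* Condition on $\mu$ and $\mathbf z$. The shifts $U_k$ are bounded and adapted to the Brownian filtration. By Girsanov's theorem, the shifted increments have the original Gaussian law under the measure with density
$$\exp\Big(-\sum_kU_k\cdot\Delta W_k-\tfrac12\sum_kh_k\|U_k\|^2\Big).$$
The law of $(\mu,\mathbf z)$ is unchanged. Given $\mathbf z$, the relative entropy of $\mathbb P$ with respect to this measure is $\frac12\mathbb E[\sum_kh_k\|U_k\|^2\mid\mathbf z]$. Pinsker's inequality and (9) give
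$$\mathbb E\big|\mathbb E[\widetilde{\mathcal G}\mid\mathbf z]-\mathbb E[\mathcal G\mid\mathbf z]\big|^2\le CD^2\,\mathbb E\sum_kh_k\|U_k\|^2\le CD^5\varrho^2.\tag{11}$$

Finally, $u(t,x)=\mathbb E[\mathcal H\mid\mathbf z]$. The branches are independent given $\mathbf z$, so $\mathbb E|\Phi-\mathbb E[\mathcal G\mid\mathbf z]|^2\le CD^2/M$. Combining this with (10) and (11) proves the lemma. ∎

### 3.2 Upper bound in the weighted $L^2$ norm

**Theorem 3.3.** *Consider a problem in $\mathcal C_d(\alpha,\beta,\lambda;D)$. Let $\varepsilon\in(0,1)$ and $L=\log(D/\varepsilon)$. Some realization of the network (4) satisfies*
$$\|u-\Phi\|_{L^2(\mu_f)}<\varepsilon,\qquad\log P\le\frac{\chi T}{\eta}+C\big(\sqrt{\chi L}+L\big).$$

**Proof.** Let $p\in(0,1]$, and let $A\ge7$ be a constant. Choose
$$R=2De^{(\chi_p+2)T}(AD^2\varepsilon^{-2})^{1/p},$$
$$M=\lceil AD^2\varepsilon^{-2}\rceil,\qquad M_z=\lceil AD^{10}R^2\varepsilon^{-2}\rceil,\qquad N=\lceil TM_z^{1/(2\eta)}\rceil.$$
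Then $h\le h^{2\eta}\le1/M_z$, so Lemma 3.2 applies. Lemma 3.1, Jensen's inequality and (W.1) give $\int q_R\,\mathrm d\mu_f\le\varepsilon^2/(AD^2)$. Thus, for $A$ large enough,
$$\mathbb E\|u-\Phi\|_{L^2(\mu_f)}^2\le\varepsilon^2/4.$$

Also $\mathbb EJ\le M\lambda T$. By Markov's inequality, with probability at least $\frac12$ the error is below $\varepsilon$ and $J\le4M\lambda T$. For such a realization, (3) and (5) give
$$\log P\le\frac{(1+p)\chi T}\eta+\frac{CL}p.$$
Take $p=\min\{1,\sqrt{L/\chi}\}$. ∎

**Remark 3.4 (finite precision).** The stored numbers other than the marks can be written with $O(P\log P)$ bits in total.

To see this, round each $G_k$ to $N^{-1}\mathbb Z^d$. This adds to $\mathcal B_k$ a term of norm at most $\sqrt{h_kd}/N$. It therefore adds $Cd/N^2$ to (8) and leaves (9) valid. Step 4 applies to any bounded measurable function of the increments, so it is unaffected.

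Next, set every timestamp equal to $h$. This changes a branch only if its first cell contains a mark, which has probability at most $\lambda h$. So Lemma 3.2 still holds. A third use of Markov's inequality bounds all Gaussian coordinates by $C\sqrt{MNd}$.

### 3.3 Equations with a prescribed compensator

In Sections 3.3 and 3.4 we assume
$$\chi\ge\chi_0,\qquad d\ge3\chi T+2,\tag{12}$$
where $\chi_0$ is sufficiently large and depends only on $T$. Put
$$n=\big\lfloor\log_2\big(\chi^{-8}e^{2\chi T}\big)\big\rfloor,\qquad\theta=\frac1\chi,\qquad\delta=\theta2^{-n/2},$$
$$\ell'=(1-\theta)\ell,\qquad\gamma=\alpha+\kappa\ell'.$$
The formula for $\chi$ gives
$$2\le n\le3\chi T,\qquad\gamma\ge\chi/4,\qquad\gamma+\ell'\log(\kappa-1)\ge\chi-1,\qquad\kappa-1\le\chi.\tag{13}$$

**The coefficients.** We use the min-sum function known from iterative decoding,
$$\psi(y_1,\dots,y_k)=\min_i|y_i|\prod_i\operatorname{sgn}y_i.$$
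It is 1-Lipschitz in the maximum norm, and it is computed by iterating $\psi(y,y')=\frac12(|y+y'|-|y-y'|)$.

Write $x=(\xi,w,v,x')\in\mathbb R^n\times\mathbb R\times\mathbb R\times\mathbb R^{d-n-2}$, and define
$$
\begin{aligned}
&a(x)=(\alpha\xi,0,0,0),\qquad b=0,\qquad g(x)=\psi(w,v,1),\\
&c(x,z)=\Big(-\kappa z_{n+2}\,\xi,\ \ z_{n+1}\,\psi\big((z_i\xi_i+(1-z_i)|\xi_i|)_{i\le n}\big),\ \ -|z_{n+1}|\,v,\ \ 0\Big).
\end{aligned}\tag{14}
$$
Each coordinate of these functions takes $O(n)$ arithmetic operations and comparisons. Only the Lévy measure will vary.

**The Lévy measures.** Let $\phi:\{-1,1\}^n\to\{-1,1\}$ be even, that is, $\phi(-\omega)=\phi(\omega)$. Expand it as
$$\phi(\omega)=\sum_{S\subseteq\{1,\dots,n\}}\hat\phi(S)\prod_{i\in S}\omega_i.$$
Parseval's identity and Cauchy–Schwarz give $\sum_S|\hat\phi(S)|\le2^{n/2}$. Hence there is $m_0\ge0$ such that the numbers
$$m_{S,\pm}=m_0+2^{-n/2}\max\{\mp\hat\phi(S),0\}$$
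sum to one. Let $\nu_\phi$ give mass $\ell'$ to the mark $z^*=(0,0,1,0)$, and mass $\theta m_{S,\pm}$ to the mark $z^{S,\pm}=(\mathbf 1_S,\pm1,0,0)$.

Since $m_{S,+}-m_{S,-}=-2^{-n/2}\hat\phi(S)$, the drift between jumps is
$$a(x)-I(x)=\big(\gamma\xi,\ \delta F(\xi),\ \theta v,\ 0\big),\qquad F(\xi)=\phi(\operatorname{sgn}\xi)\min_i|\xi_i|.\tag{15}$$
Here $F$ is zero on the coordinate hyperplanes. It is 1-Lipschitz in the maximum norm. Evenness gives $F(s\xi)=|s|F(\xi)$ for all real $s$.

The total mass of $\nu_\phi$ is $\ell'+\theta\le\lambda$. For every mark above, $c(\cdot,z)$ is $\kappa$-Lipschitz and vanishes at the origin. Moreover,
$$\int\|c(x,z)-c(y,z)\|^2\,\nu_\phi(\mathrm dz)\le(\ell'\kappa^2+\theta)\|x-y\|^2\le\beta^2\|x-y\|^2.$$
So (R.1), (R.2), (L.1) and (L.2) hold. Let $u_\phi$ be the corresponding solution.

This solution is classical, as required in [4]. It is bounded, and the usual $L^2$ estimates make it locally Hölder continuous. Hence so is the finite sum $k(t,x)=\int u_\phi(t,x+c)\,\mathrm d\nu_\phi$. On a cylinder over a ball, the equation
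$$\partial_tU+\tfrac12\Delta U+(a-I)\cdot\nabla U-\bar\lambda U+k=0$$
has a classical solution with boundary values $u_\phi$ [7, Chapter 3]. Itô's formula for $U$, and conditioning on the first jump for $u_\phi$, give the same stochastic representation. Thus $U=u_\phi$.

We now show that $\phi$ can be read from $u_\phi$ on the set
$$\mathcal R=\Big\{(t,x)\in[0,1/\chi]\times[-1,1]^d:\ \min_i|\xi_i|\ge r,\ v\ge\tfrac12\Big\},\qquad r=6\sqrt{\frac{\log\chi}{\chi}}.$$

**Lemma 3.5.** *Assume (12). There are $\varepsilon_0\in(0,1)$, depending only on $T$, and a function $u_*(t,w,v)$, independent of $\phi$, such that*
$$\phi(\operatorname{sgn}\xi)\,\big(u_\phi(t,x)-u_*(t,w,v)\big)\ge4\varepsilon_0\qquad\text{on }\mathcal R.$$

**Proof.** Fix $(t,x)\in\mathcal R$. Shift time so that the process runs on $[0,\tau]$, where $\tau=T-t\ge T/2$. Let $\Pi$ count the jumps with mark $z^*$, and let $\Pi'$ count all other jumps. These are independent Poisson processes with rates $\ell'$ and $\theta$. Denote the blocks of $W$ by $W^\xi,W^w,W^v$.

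*Step 1: a formula for $u_\phi$.* By (14) and (15), the first block solves a linear equation. Its solution is
$$\xi_s=\Lambda_s(\xi+B_s),\qquad\Lambda_s=e^{\gamma s}(1-\kappa)^{\Pi_s},\qquad B_s=\int_0^s\Lambda_{s'-}^{-1}\,\mathrm dW^\xi_{s'}.$$
Since $\kappa\ge2$, the process $|\Lambda_s|$ is nondecreasing and at least $e^{\gamma s}$.

Every jump of $\Pi'$ resets the coordinate $v$ to zero. Condition on $\mu$ and on all Brownian coordinates except $W^v$. Then $w_\tau$ is fixed, and on $\{\Pi'_\tau\ge1\}$ the variable $v_\tau$ is centered Gaussian. As $g$ is odd in $v$, this event contributes zero to $u_\phi$.

On $\{\Pi'_\tau=0\}$ we have $w_\tau=w+W^w_\tau+\Delta$ and $v_\tau=\bar v+G$, where
$$\Delta=\delta\int_0^\tau|\Lambda_s|F(\xi+B_s)\,\mathrm ds,\qquad\bar v=e^{\theta\tau}v,\qquad G=\int_0^\tau e^{\theta(\tau-s)}\,\mathrm dW^v_s.$$
By independence,
$$u_\phi(t,x)=e^{-\theta\tau}\,\mathbb E\,H(w+\Delta),\qquad H(y)=\mathbb E\,\psi(y+W^w_\tau,\ \bar v+G,\ 1).$$
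We take $u_*=e^{-\theta\tau}H(w)$.

*Step 2: monotonicity of $H$.* Clearly $|H|\le1$. With $A=|y+W^w_\tau|$, differentiation and the symmetry of $G$ give
$$H'(y)=\mathbb E\big[\operatorname{sgn}(\bar v+G)\,\mathbf 1_{\{A<\min(1,|\bar v+G|)\}}\big]=\mathbb P\big(A<1,\ |G-A|<\bar v\big).$$
Here $\bar v\ge\frac12$. The variables $W^w_\tau$ and $G$ are independent centered Gaussians with variances in $[T/2,Te^{2T}]$. Thus $0\le H'\le1$ everywhere, and $H'\ge c_0$ on $[-2,2]$ for some $c_0=c_0(T)\in(0,1]$.

*Step 3: the Brownian perturbation.* Put
$$B^*=\sup_{s\le\tau}\max_i|B^i_s|,\qquad\Theta=\delta\int_0^\tau|\Lambda_s|\,\mathrm ds,\qquad\Xi=\min\{1,\Theta r/2\}.$$
With $\iota=\phi(\operatorname{sgn}\xi)$, the Lipschitz bound for $F$ gives $\iota\Delta\ge\Theta(r-B^*)$. By Step 2 and $|w|\le1$, the quantity $\iota\,(H(w+\Delta)-H(w))$ is therefore at least

- $c_0\Xi$ if $B^*\le r/2$;
- $0$ if $r/2<B^*\le r$;
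- $-\min\{2,\Theta B^*\}\ge-2\Xi B^*/r$ if $B^*>r$.

Given $\Pi$, each $B^i$ is a continuous Gaussian martingale with variance at most $1/(2\gamma)$. Hence $\mathbb P(B^*>y\mid\Pi)\le2ne^{-\gamma y^2}$. By (13), $\gamma r^2\ge9\log\chi$, and so
$$\mathbb P(B^*>r/2\mid\Pi)\le\frac{6T}\chi,\qquad\mathbb E\Big[\frac{B^*}r\mathbf 1_{\{B^*>r\}}\,\Big|\,\Pi\Big]\le4ne^{-\gamma r^2}\le\frac{12T}\chi.$$
The variable $\Xi$ is a function of $\Pi$. For $\chi_0$ large we conclude that
$$\iota\,\mathbb E\big[H(w+\Delta)-H(w)\big]\ge\frac{c_0}2\,\mathbb E\,\Xi.$$

*Step 4: amplification.* Let $T'=T-2/\chi$. With probability at least $\frac12$ we have $\Pi_{T'}\ge\ell'T'-1$. On this event, (13) gives
$$|\Lambda_{T'}|\ge\frac{e^{(\chi-1)T'}}{\kappa-1}\ge\chi^{-1}e^{\chi T-T-2}.$$
Since $\tau-T'\ge1/\chi$ and $\delta\ge\chi^3e^{-\chi T}$, it follows that $\Theta\ge\chi e^{-T-2}$. For $\chi_0$ large, this gives $\Xi=1$.

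Thus $\mathbb E\,\Xi\ge\frac12$. As also $e^{-\theta\tau}\ge\frac12$, the lemma holds with $\varepsilon_0=c_0/32$. ∎

### 3.4 Lower bounds for arbitrary architectures

We use two weights. Both satisfy (W.1) and are invariant under sign changes of the coordinates $\xi_i$.

The weight $\mu_1$ is uniform on the part of $\mathcal R$ where $\max_i|\xi_i|\le2r$ and $\|x'\|\le1$. On its support,
$$\|x\|^2\le4nr^2+3\le C\log\chi.\tag{16}$$
The weight $\mu_2$ is uniform on $[0,T]\times[-1,1]^d$. We have
$$\mu_1(\mathcal R)=1,\qquad\mu_2(\mathcal R)=\frac{(1-r)^n}{4\chi T}\ge e^{-C\sqrt{\chi\log\chi}}.\tag{17}$$

**Theorem 3.6.** *Assume (12). Let $\mu_f\in\{\mu_1,\mu_2\}$ and $\varepsilon=\varepsilon_0\,\mu_f(\mathcal R)^{1/2}$. Measure errors in $L^2(\mu_f)$.*

1. *If a set of at most $2^B$ functions contains an $\varepsilon$-approximation of every $u_\phi$, then $B\ge\chi^{-9}e^{2\chi T}$.*
2. *For all but a fraction $\exp(-2^n/32)$ of the even functions $\phi$, every graph that approximates $u_\phi$ within $\varepsilon$ has size greater than $\chi^{-4}e^{\chi T/2}$.*

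**Proof.** Call two functions $\{-1,1\}^n\to\{-1,1\}$ *close* if they differ on at most $2^n/8$ points. Close functions differ on at most a quarter of the $2^{n-1}$ points with $\omega_1=1$. A uniformly random even $\phi$ has independent values at these points. By Hoeffding's inequality,
$$\mathbb P(\phi\text{ is close to a given function})\le\exp(-2^n/16).\tag{18}$$

Let $\|\Phi-u_\phi\|_{L^2(\mu_f)}\le\varepsilon$. Define $s_\Phi=1$ where $\Phi>u_*$, and $s_\Phi=-1$ elsewhere. Lemma 3.5 and Markov's inequality give
$$\mu_f\big(s_\Phi\ne\phi(\operatorname{sgn}\xi)\ \big|\ \mathcal R\big)\le\tfrac1{16}.\tag{19}$$

For the first assertion, split $\mathcal R$ into $2^n$ parts of equal mass according to $\operatorname{sgn}\xi$. Take the majority value of $s_\Phi$ on each part. This defines a Boolean function that depends only on $\Phi$, and by (19) it is close to $\phi$. Hence (18) implies $2^B\ge\exp(2^n/16)$. Since $2^n\ge\frac12\chi^{-8}e^{2\chi T}$, the assertion follows for $\chi_0$ large.

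For the second assertion, let $\Phi$ be a graph of size at most $Q$. By (19), sign invariance and Fubini's theorem, there is a point $(t,x)\in\mathcal R$ for which
$$\omega\longmapsto s_\Phi\big(t,\omega_1|\xi_1|,\dots,\omega_n|\xi_n|,w,v,x'\big)\tag{20}$$
is close to $\phi$. Once this point is fixed, $u_*$ and all functions of $t$ are real constants. Replace each coefficient evaluation by its formula (14). Then (20) is computed by a graph with input $\omega$, with at most $Q'=CnQ$ nodes, and without coefficient evaluations.

There are at most $(CnQ'^2)^{Q'}$ wirings of this size. For each wiring, varying the constants gives a class of VC dimension at most $CQ'^4$. By Sauer's lemma, this class contains at most $(2^n+1)^{CQ'^4}$ Boolean functions. Altogether, at most $\exp(Cn^5Q^4)$ functions arise in (20).

For $Q=\chi^{-4}e^{\chi T/2}$ and $\chi_0$ large, we have $Cn^5Q^4\le2^n/32$. A union bound in (18) finishes the proof. ∎

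**Remark 3.7.** The coefficients can be made ReLU networks of size $O(n^2)$. In (14), replace each product $sy$ of a mark-dependent factor $s$ and a state-dependent factor $y$ by $\psi(\Gamma s,y)$. On the support of $\nu_\phi$ we have $s\in\{-1,0,1\}$. The Lipschitz bounds are therefore preserved, and $c$ is unchanged for $\|x\|\le\Gamma$. By Lemma 3.1, the change in $u_\phi$ tends to zero as $\Gamma\to\infty$, uniformly in $\phi$ and on $\mathcal R$. For large $\Gamma$, Lemma 3.5 and Theorem 3.6 thus hold with $\varepsilon_0/2$.

### 3.5 The threshold

The main theorem combines the two bounds.

**Theorem 3.8.** *For $d\ge2$, let $\alpha_d\ge0$, $\beta_d,\lambda_d\ge1$ and $D_d\ge\max\{d,\alpha_d,\beta_d,\lambda_d\}$, with $D_d$ polynomially bounded. Write $\mathcal C_d=\mathcal C_d(\alpha_d,\beta_d,\lambda_d;D_d)$ and define $\chi_d$ by (2). The following are equivalent.*

- **(a)** *$\alpha_d+\beta_d\min\{\beta_d,\sqrt{\lambda_d}\}=O(\log d)$.*
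- **(b)** *There is $q$ such that, for all $d$ and $\varepsilon\in(0,1)$, every problem in $\mathcal C_d$ has an $\varepsilon$-approximation in $L^2(\mu_f)$ by a network (4) with $P\le(d/\varepsilon)^q$.*
- **(c)** *The same holds with graphs of size at most $(d/\varepsilon)^q$ in place of networks (4).*

*Statement (c) implies (a) even if it is required only at the accuracy $\varepsilon_0$, or only for the uniform weight on $[0,T]\times[-1,1]^d$.*

*Suppose now that $\eta=\frac12$, $\chi_d/\log d\to\infty$ and $d\ge3\chi_dT+2$. Then every problem in $\mathcal C_d$ has an $\varepsilon_0$-approximation by a network (4) with*
$$P\le e^{(2+o(1))\chi_dT}.$$
*For the family $\{u_\phi\}$ with weight $\mu_1$, these networks can be written with $e^{(2+o(1))\chi_dT}$ bits. Every encoding of this family at accuracy $\varepsilon_0$ needs at least $e^{(2-o(1))\chi_dT}$ bits in the worst case.*

**Proof.** Condition (a) is equivalent to $\chi_d=O(\log d)$. So (a) implies (b) by Theorem 3.3. A network (4) is a graph of size at most $CP^2$, so (b) implies (c).

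Suppose that (a) fails. Then $\chi_d/\log d\to\infty$ along a subsequence. The classes shrink when $\alpha,\beta,\lambda$ decrease. The function $\chi$ is continuous and equals $\frac12$ at $(0,1,1)$. By decreasing the parameters we may therefore replace $\chi_d$ by $\min\{\chi_d,\log^2d\}$. Then (12) holds for large $d$ in the subsequence.

For either weight, Theorem 3.6 gives a problem in $\mathcal C_d$ that needs size $e^{(1/2-o(1))\chi_dT}$. By (17), the accuracy used there satisfies $(d/\varepsilon)^q=e^{o(\chi_d)}$ for every fixed $q$. This contradicts (c). The weights $\mu_1$ and $\mu_2$ give the two restricted versions.

In the last part, $\log(D_d/\varepsilon_0)=o(\chi_d)$, so the bound on $P$ follows from Theorem 3.3. The measures $\nu_\phi$ have a common total mass and are supported in $\{-1,0,1\}^d$. Remark 3.4 thus gives the upper bound on the number of bits. The lower bound is the first assertion of Theorem 3.6. ∎

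## 4 Examples

### 4.1 First example: expanding drift

Let $\beta=\lambda=1$, so that $\chi=\alpha+\frac12$. Assumption (A.1) of [4] bounds the linear-growth constant of the drift by $O(\log d)$ and its Lipschitz constant by $O(\sqrt{\log d})$. By Theorem 3.3, the second bound can be replaced by any polynomial.

The two bounds cannot both be relaxed beyond $\log d$. Take $\alpha=\log d\,\log\log d$ in Section 3.3, with weight $\mu_1$. The intensity lies in $[\frac14,1]$, the jump coefficient is 2-Lipschitz, and the marks have norm at most $\sqrt d$. By (16), the sixth moment of the weight is $O(\log d)$. So every assumption of [4] except (A.1) holds. Yet for most $\phi$, every graph of accuracy $\varepsilon_0$ has size at least
$$d^{(T/2-o(1))\log\log d}.$$

With $\alpha=d/(4T)$, Theorem 3.6 gives the exponential lower bound $e^{d/8-o(d)}$.

### 4.2 Second example: rare large jumps

Let $\alpha=0$, $\lambda=1$ and $\beta\ge2$, so that $\chi=\beta+\log(\beta-1)$. Polynomial size is possible on the whole class exactly when $\beta=O(\log d)$. A mean-square stability argument produces the factor $e^{\beta^2T}$ and stops at $\beta=O(\sqrt{\log d})$. In the range between the two, the second moment is dominated by rare trajectories, which have little effect on bounded data.

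### 4.3 Third example: frequent jumps

Let $\alpha=0$ and $\log d\le\lambda\le d^{O(1)}$. The threshold is now $\beta=O(\sqrt{\log d})$. This is the order imposed on the jump coefficient in (C.1) of [4]. At that order, the intensity may be any polynomial in $d$. At any larger order, the class contains equations with zero drift and intensity at most $\log d$ that need superpolynomial size.

## 5 Conclusions

For the classes studied here, the single rate $\chi$ decides whether networks of polynomial size exist. The Euler–Monte Carlo network of [4] has polynomial size on every such class on which any computational graph does. In the range stated in Theorem 3.8, its storage also attains the optimal exponent $2\chi T$ on the hard family.

Three questions remain open. The exponent 2 is proved optimal for bits; for unrestricted real parameters our lower bound has exponent $\frac12$. The power of $\varepsilon^{-1}$ in the upper bound has not been optimized. Finally, the counting argument uses general Lévy measures, and it gives no superpolynomial bound for measures that have a short description.
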